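\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\vphi}{\varphi}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Planar Proof of Deadlock Breaking\\ in Symmetric Multi-Agent Rendezvous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson and Reverdy studied a rendezvous controller for $N\geq3$ identical agents whose targets form a regular polygon. In the limit of fast value dynamics, they found a deadlock-breaking bifurcation at an explicit gain $\sigma^*$ by factoring the characteristic polynomial of a $3N\times3N$ matrix. We obtain this bifurcation from the trace and determinant of one $2\times2$ matrix. The gain $\sigma^*$ is the stability threshold for synchronous perturbations. We show separately that the threshold for arbitrary perturbations, in the same limit, is strictly smaller, and we determine it exactly.
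\end{abstract}

\section{Introduction}\label{sec:intro}

Picture a team of guards whose posts are spaced evenly around a circular fence. Each guard must keep visiting a post and must also keep meeting the others. A guard who balances the two duties too carefully ends up standing partway between post and center, and performs neither. A robot controller that blends competing tasks can fail in the same way. This failure is called deadlock, and a designer needs to know which gains remove it.

The Motivation Dynamics framework of Reverdy and Koditschek \cite{RK} blends task vector fields using a decision model for honeybee swarms \cite{Pais}. For one agent with two tasks, a Hopf bifurcation replaces deadlock by oscillation \cite{RK}. Reverdy \cite{Rev} obtained such a bifurcation by placing an unfolded pitchfork in feedback with the two vector fields.

Thompson and Reverdy \cite{TR} carried this design over to $N$ agents that alternate between private targets and rendezvous. Their model has a motivation gain $\sigma$ and a value rate $\lambda$. Their main result \cite[Theorem 3.7]{TR} treats $N\geq3$ identical agents with targets on a regular polygon, in the limit $\lambda\to\infty$. It states that a bifurcation breaks the stability of deadlock at
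\[ \sigma^*=\frac{1}{4y^*(1-y^*)}, \]
where $y^*$ is the distance from the deadlocked agents to the center. Their proof shows that a conjugate pair of eigenvalues lies in the left half-plane for $\sigma<\sigma^*$ and crosses the imaginary axis transversally at $\sigma^*$. To find the pair, it computes the whole Jacobian, writes it as a low-rank perturbation of a Kronecker product, applies the matrix determinant lemma, sums rotated adjugates, and estimates $y^*$ and the task values. We know of no other proof.

The main contribution of this paper is a proof that needs none of these steps. When the agents move radially and in unison, their centroid stays fixed and the dynamics are planar. The trace of the planar Jacobian is $\sigma/\sigma^*-1$, and its determinant is positive because a cubic with positive leading coefficient decreases through its middle root. Lemma \ref{lemma:deadlock} and Theorem \ref{thm:main} contain the whole argument. The same restriction gives Theorem \ref{thm:finite}, which improves the bound of \cite[Theorem 3.8]{TR} for finite $\lambda$.

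Restriction to a fixed point subspace is a standard device of equivariant bifurcation theory \cite{GSS}. The symmetric subspace already appears in \cite{TR}, where it is used to locate the equilibrium but not to find its eigenvalues. Our planar system is a single-agent feedback loop of the kind studied in \cite{Rev}.

One reading of \cite[Theorem 3.7]{TR} needs correction. Its wording may suggest that deadlock is stable against \emph{all} perturbations until $\sigma$ reaches $\sigma^*$. The proof in \cite{TR} does not establish this, since it leaves a cubic factor of the characteristic polynomial unexamined. Theorem \ref{thm:threshold} shows that this reading is false for every $N\geq3$ and gives the correct threshold. The proof of Theorem \ref{thm:main} does not depend on that result or on the appendix.

\section{Preliminaries}\label{sec:prelims}

We recall the symmetric model of \cite{TR}. Throughout, $N\geq3$ and $\sigma,\lambda>0$. Agent $k$ has a position $x_k\in\R^2$, a motivation $m_k\in[-1,1]$, and task values $v_k\in\R_+^2$. Its target is $u_k=(\cos\theta_k,\sin\theta_k)^T$, where $\theta_k=2\pi(k-1)/N$. We write $u_k^\perp$ for the rotation of $u_k$ by $\pi/2$, and set $X=(x_1,\dots,x_N)$ and $\bar x=\frac1N\sum_jx_j$. The functions for the target task and the rendezvous task are
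\[
\vphi_{k,1}(X)=\frac12\|x_k-u_k\|^2,\qquad
\vphi_{k,2}(X)=\frac{N}{2(N-1)}\|x_k-\bar x\|^2,
\]
and the dynamics are
\begin{align*}
\dot x_k&=\frac{1+m_k}{2}(u_k-x_k)+\frac{1-m_k}{2}(\bar x-x_k),\\
\dot m_k&=\sigma(1-m_k^2)\left(m_k+3\,\frac{v_{k,1}-v_{k,2}}{v_{k,1}+v_{k,2}}\right),\\
\dot v_k&=\lambda(\vphi_k(X)-v_k).
\end{align*}
In \cite{TR} the rendezvous terms are expressed through $x_k-\frac1{N-1}\sum_{j\neq k}x_j$, which equals $\frac{N}{N-1}(x_k-\bar x)$. Each $x_k$ is also rotated there by the fixed angle $-\theta_k$, which affects neither eigenvalues nor stability.

Put $p_k=(1+m_k)/2$ and $H(v_1,v_2)=(2v_2-v_1)/(v_1+v_2)$. The equations become
\begin{subequations}\label{eq:system}
\begin{align}
\dot x_k&=p_ku_k+(1-p_k)\bar x-x_k,\label{eq:dx}\\
\dot p_k&=4\sigma p_k(1-p_k)\bigl(p_k-H(v_k)\bigr),\label{eq:dp}\\
\dot v_k&=\lambda(\vphi_k(X)-v_k).
\end{align}
\end{subequations}
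The \emph{limit system}, corresponding to $\lambda\to\infty$, consists of \eqref{eq:dx} and \eqref{eq:dp} with $v_k=\vphi_k(X)$.

\section{The Symmetric Case}\label{sec:sym}

The \emph{symmetric subspace} of the limit system consists of the synchronous states
\[ x_k=ru_k+\tau u_k^\perp,\qquad p_k=p\qquad(k=1,\dots,N). \]
At such a state $\bar x=0$ and $\vphi_k(X)$ does not depend on $k$. Hence the subspace is invariant, with $\dot r=p-r$ and $\dot\tau=-\tau$. The plane $\tau=0$ is therefore invariant too. On it $\vphi_k(X)=\phi(r)\coloneqq\bigl(\frac12(1-r)^2,\frac{N}{2(N-1)}r^2\bigr)$, and the dynamics are
\begin{equation}\label{eq:planar}
\dot r=p-r,\qquad \dot p=4\sigma p(1-p)\bigl(p-h(r)\bigr),
\end{equation}
where
\[ h(r)\coloneqq H(\phi(r))=\frac{2Nr^2-(N-1)(1-r)^2}{Nr^2+(N-1)(1-r)^2}. \]

\subsection{Deadlock}\label{sec:deadlock}

The equilibria of \eqref{eq:planar} with $0<p<1$ correspond to the fixed points of $h$ in $(0,1)$.

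\begin{lemma}\label{lemma:deadlock}
The function $h$ has exactly one fixed point $y^*$ in $(0,1)$. It is the root in that interval of
\[ P(r)=(2N-1)r^3-(3N-1)r^2-(N-1)r+N-1, \]
and the slope $K\coloneqq h'(y^*)$ satisfies $K>1$.
\end{lemma}

\begin{proof}
We have
\[ r-h(r)=\frac{P(r)}{Nr^2+(N-1)(1-r)^2}. \]
The cubic $P$ has positive leading coefficient, and $P(0)=N-1>0>-N=P(1)$. So it has one simple root in each of $(-\infty,0)$, $(0,1)$ and $(1,\infty)$, and $P'<0$ at the middle root $y^*$. Differentiating the identity at $y^*$ gives $1-K<0$.
\end{proof}

The same cubic defines $y^*$ in \cite[Lemma 3.5]{TR}, where its roots are also located by sign changes. The \emph{deadlock point} $W_*$ of the limit system is the equilibrium $x_k=y^*u_k$, $p_k=y^*$. Adjoining $v_k=\phi(y^*)$ gives an equilibrium $Z_*$ of \eqref{eq:system}. We set
\[ \sigma^*\coloneqq\frac1{4y^*(1-y^*)},\qquad s\coloneqq\frac{\sigma}{\sigma^*}. \]

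\subsubsection{The $\lambda\to\infty$ Limit}\label{sec:limit}

We can now prove the bifurcation theorem of Thompson and Reverdy.

\begin{theorem}\label{thm:main}
As $\sigma$ increases through $\sigma^*$, a conjugate pair of nonreal eigenvalues of the Jacobian of the limit system at $W_*$ crosses the imaginary axis with positive speed. For $\sigma<\sigma^*$, the point $W_*$ is asymptotically stable within the symmetric subspace. For every $\sigma>\sigma^*$ it is unstable, both within that subspace and in the whole state space.
\end{theorem}

\begin{proof}
The Jacobian of \eqref{eq:planar} at $(y^*,y^*)$ is
\[
J=\begin{pmatrix}-1&1\\-sK&s\end{pmatrix},\qquad
\operatorname{tr}J=s-1,\qquad \det J=s(K-1)>0.
\]
So both eigenvalues of $J$ have negative real part for $s<1$ and positive real part for $s>1$. At $s=1$ they equal $\pm i\sqrt{K-1}$. Near $s=1$ their real part is $(s-1)/2$, whose derivative in $\sigma$ is $2y^*(1-y^*)>0$. Since the plane is invariant, they are eigenvalues of the Jacobian of the whole limit system. The only other eigenvalue on the symmetric subspace is $-1$, from $\dot\tau=-\tau$. The stability assertions follow by linearization.
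\end{proof}

The planar form also yields periodic orbits. Hopf's theorem \cite{MM} applies to an analytic one-parameter family of planar vector fields with an equilibrium whose nonreal eigenvalues cross the imaginary axis with nonzero speed. It provides a family of nonconstant periodic orbits that shrink to the equilibrium, at parameter values tending to the crossing value. Applied to \eqref{eq:planar}, it shows that synchronous periodic orbits of the limit system bifurcate from $W_*$ at $\sigma^*$.

\subsubsection{The case of finite $\lambda$}\label{sec:finite}

For the system \eqref{eq:system}, \cite[Theorem 3.8]{TR} gives instability of $Z_*$ when $\sigma$ exceeds
\[ \hat\sigma=2\Bigl(\lambda+1-\frac{1-y^*}{N}\Bigr)\sigma^*. \]
Since $\hat\sigma>\sigma^*$, that result is contained in the following one.

\begin{theorem}\label{thm:finite}
The equilibrium $Z_*$ of \eqref{eq:system} is unstable whenever $\sigma>\frac{\lambda}{1+\lambda}\,\sigma^*$.
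\end{theorem}

\begin{proof}
Linearize on the invariant subspace $x_k=ru_k$, $p_k=p$, $v_k=v$. By the chain rule, the first variations $\rho,q,\eta$ of $r,p,H(v)$ satisfy
\[ \dot\rho=q-\rho,\qquad \dot q=s(q-\eta),\qquad \dot\eta=\lambda(K\rho-\eta). \]
They are independent linear forms, since $\nabla H(\phi(y^*))\cdot\phi'(y^*)=K\neq0$. Hence every root of
\[ (\mu+1)(\mu-s)(\mu+\lambda)+s\lambda K \]
is an eigenvalue at $Z_*$. The coefficient of $\mu$ is $\lambda-s(1+\lambda)$, which is negative by hypothesis. A real monic polynomial with no root in the open right half-plane has nonnegative coefficients, because each of its real irreducible monic factors does. So some eigenvalue has positive real part.
\end{proof}

\subsection{Asynchronous Perturbations}\label{sec:async}

We return to the limit system and allow perturbations that move the centroid. From here on we abbreviate $y^*$ to $y$. By Lemma \ref{lemma:char-poly} in the appendix, the eigenvalues at $W_*$ are $-1$, the eigenvalues of $J$, and the roots of $C(\mu)=\mu^3+c_2\mu^2+c_1\mu+c_0$, where
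\begin{equation}\label{eq:coeffs}
c_2=1+y-s,\qquad c_1=y+s(1+y)\Bigl(\frac K2-1\Bigr),\qquad c_0=sy(K-1).
\end{equation}

\begin{theorem}\label{thm:threshold}
The polynomial $\Delta(s)\coloneqq c_2c_1-c_0$ has exactly one zero $s_c$ in $(0,1)$. Put $\sigma_c=s_c\sigma^*<\sigma^*$. In the whole state space of the limit system, $W_*$ is asymptotically stable for $\sigma<\sigma_c$ and unstable for $\sigma>\sigma_c$. At $\sigma_c$ a conjugate pair of nonreal eigenvalues crosses the imaginary axis with positive speed.
\end{theorem}

\begin{proof}
The polynomial $\Delta$ has degree at most two, and
\[ \Delta(0)=y(1+y)>0,\qquad \Delta(1)=-\tfrac12Ky(1-y)<0. \]
So it has exactly one zero in $(0,1)$, and this zero is simple.

Theorem \ref{thm:main} covers $s>1$. For $0<s\leq1$ we have $c_0,c_2>0$, and we follow the usual proof of the Routh--Hurwitz test for cubics. Since $C(0)>0$, we can write $C(\mu)=(\mu+\gamma)(\mu^2+\beta\mu+\kappa)$ with $\gamma,\kappa>0$. Comparing coefficients gives
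\[ \Delta=\beta\,(\gamma c_2+\kappa), \]
so $\beta$ has the sign of $\Delta$. For $s<s_c$, the roots of $C$ and the eigenvalues of $J$ therefore all have negative real part. For $s_c<s\leq1$, two roots of $C$ have positive real part. At $s_c$ the roots are $-\gamma$ and $\pm i\sqrt\kappa$. They are simple, so $\gamma,\beta,\kappa$ are smooth near $s_c$. The real part $-\beta/2$ of the pair has positive derivative there because $\Delta'(s_c)<0$.
\end{proof}

To evaluate $\sigma_c$, differentiate $h$ to get $h'(r)=2(1+h(r))(2-h(r))/(3r(1-r))$. Thus $K=2(1+y)(2-y)/(3y(1-y))$. For $N=3$ this gives $y\approx0.4395$, $K\approx6.08$, $\sigma_c\approx0.811$ and $\sigma^*\approx1.015$.

\section{Discussion}

The bifurcation at $\sigma^*$ takes place in a plane on which the agents do not interact, because their centroid is fixed. This is why a $2\times2$ matrix detects it for every $N\geq3$. In the limit system, the modes that move the centroid lose stability first. For $\sigma_c<\sigma<\sigma^*$, deadlock attracts all nearby synchronous states but is unstable in the whole state space.

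These results are local, and they assume identical agents with targets on a regular polygon. They do not determine where trajectories go after leaving deadlock. It would be interesting to know whether the centroid modes are related to the asynchronous attractor observed numerically for finite $\lambda$ in \cite{TR}.

\appendix

\section{Full Spectrum in the $\lambda\to\infty$ Limit}\label{apdx:spectrum}

This appendix is needed only for Theorem \ref{thm:threshold}. It derives the factorization of \cite[Lemma A.6]{TR} from an invariant subspace and its quotient.

\begin{lemma}\label{lemma:char-poly}
The Jacobian of the limit system at $W_*$ has characteristic polynomial
\[ \bigl[(\mu+1)\det(\mu I-J)\bigr]^{N-2}\,C(\mu)^2, \]
where $C$ is the monic cubic with coefficients \eqref{eq:coeffs}.
\end{lemma}

\begin{proof}
Let $\xi_k$, $q_k$ and $z=\frac1N\sum_k\xi_k$ be the first variations of $x_k$, $p_k$ and $\bar x$. Since $H$ is homogeneous of degree zero,
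\[ H(\vphi_k(X))=h(r_k),\qquad r_k\coloneqq\frac{\|x_k-\bar x\|}{\|x_k-\bar x\|+\|x_k-u_k\|}. \]
At $W_*$ the two distances equal $y$ and $1-y$, and their variations are $u_k^T(\xi_k-z)$ and $-u_k^T\xi_k$. So the variation of $r_k$ is $u_k^Tw_k$, where $w_k\coloneqq(\xi_k-z)+yz$. The linearized system is
\begin{equation}\label{eq:linear}
\dot\xi_k=q_ku_k-w_k,\qquad \dot q_k=s\,(q_k-Ku_k^Tw_k).
\end{equation}

For $N\geq3$ we have $\sum_ke^{2i\theta_k}=0$, which is equivalent to $\frac2N\sum_ku_ku_k^T=I$. Define vectors in $\R^2$ by
\[ a=\frac2N\sum_ku_ku_k^T(\xi_k-z),\qquad b=\frac2N\sum_kq_ku_k. \]
Then $\frac1N\sum_kw_k=yz$ and $\frac2N\sum_ku_ku_k^Tw_k=a+yz$, so \eqref{eq:linear} gives
\begin{equation}\label{eq:quotient}
\dot z=\tfrac12b-yz,\qquad \dot a=\tfrac12b-a,\qquad \dot b=s\,(b-Ka-Kyz).
\end{equation}
These equations form two copies of a three-dimensional system with characteristic polynomial
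\[ (\mu+y)(\mu+1)(\mu-s)+\tfrac12sK\bigl[(\mu+y)+y(\mu+1)\bigr]=C(\mu). \]

By \eqref{eq:quotient}, the kernel of the linear map $(\xi,q)\mapsto(z,a,b)$ is invariant. Write $\xi_k=\rho_ku_k+\tau_ku_k^\perp$. Then $z=a=b=0$ exactly when each of $\rho,\tau,q$ lies in the space $\{g\in\R^N:\sum_kg_ku_k=0\}$, which has dimension $N-2$. The kernel thus has dimension $3N-6$, so the map is onto $\R^6$ and \eqref{eq:quotient} is the quotient system. On the kernel, \eqref{eq:linear} reads
\[ \dot\rho=q-\rho,\qquad \dot q=s(q-K\rho),\qquad \dot\tau=-\tau, \]
which contributes the factor $[(\mu+1)\det(\mu I-J)]^{N-2}$.
\end{proof}

In the notation of \cite{TR}, $G_1=-(\mu+1)\det(\mu I-J)$ and $G_1+G_2=-C$, once two misprints there are corrected. The equilibrium value $\vphi_2^*$ should be $\frac{N}{2(N-1)}y^2$, as the definition of $\vphi_{k,2}$ and the cubic $P$ both require. The coefficient $2\sigma$ in the last term of $G_1$ should be $4\sigma$. Neither correction changes $\sigma^*$.

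\end{document}
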